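# Gradient Mixing Determines the Complexity of Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of training over a network depends on the graph, on the differences between the local objectives, and on how these differences are arranged over the graph. Known optimal rates ignore the arrangement, while analyses that account for it concern particular algorithms. We determine the minimax number of rounds with exact gradients, up to logarithmic factors, for every connected graph and every non-degenerate convex constraint on the Gram matrix of gradient increments. The result covers non-convex, convex and strongly convex objectives. In each case the network slows down centralized optimization by a factor given by one formula, which measures how well data-aware weights on an $r$-hop neighborhood reproduce changes of the global gradient. The lower bound holds for all randomized algorithms. The matching algorithm mixes gradients at all radii, and it can learn its weights during training.

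## 1 Introduction

In decentralized learning, nodes holding different data train a common model by exchanging messages with their neighbors. Convergence guarantees usually describe the graph by one number, such as its spectral gap or diameter, and the heterogeneity by another. These two numbers cannot distinguish a ring on which two data distributions alternate from a ring on which each occupies one half. On the first ring, every neighborhood can compute the global gradient.

Dandi et al. (2022) and Le Bars et al. (2023) captured this difference through the *gradient mixing error*, the distance between a weighted average of neighboring gradients and the global gradient. Dandi et al. minimize it by a quadratic program over the Gram matrix of the gradients, and they suggest carrying the idea over to exact methods for convex problems. Both analyses are upper bounds for decentralized SGD (D-SGD), and both retain the spectral gap. They leave open how much any algorithm can gain from the arrangement of the data, and whether the mixing error is the quantity that decides this.

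We answer both questions for exact gradients. A constant offset between local gradients can be removed by one global exchange, so we measure the mixing error on gradient *increments*. We also let the weights be signed and reach $r$ hops. If $\zeta_v(r)$ denotes the resulting error at node $v$, capped at the smoothness constant $L$, then the optimal number of rounds per centralized iteration is, up to logarithms,

$$
\min_v\max_r\,(r+1)\frac{\zeta_v(r)}{L}\quad\text{(non-convex)},\qquad
\min_v\max_r\,(r+1)\sqrt{\frac{\zeta_v(r)}{L}}\quad\text{(convex)}.
$$

The paper makes three contributions.

1. We prove that no algorithm improves on these rates. The bound holds for each given graph and heterogeneity class, and it allows randomization and messages of unlimited size.
2. We give a deterministic method that attains them. Its main ingredient is an accelerated scheme that refreshes many non-convex corrections at different frequencies, with an overhead that is only polynomial in their number.
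3. We show that the weights can be learned from observed Gram matrices, at an additive cost polynomial in the number of nodes.

## 2 Related Work

Data-aware weights and topologies were proposed by Bellet et al. (2021), Dandi et al. (2022), Le Bars et al. (2023) and Du and Wai (2026). Vogels et al. (2022), Takezawa et al. (2026) and Versini et al. (2026) refine the role of the topology in D-SGD. These works study specific gossip methods.

Worst-case optimal rates were established by Scaman et al. (2017) for strongly convex problems, and by Lu and De Sa (2021) and Yuan et al. (2022) for non-convex ones. Under a single Hessian similarity constant, Arjevani and Shamir (2015) prove lower bounds, and Tian et al. (2022) and Kovalev et al. (2022) give accelerated methods. Bylinkin et al. (2026) treat groups of nodes with different similarity constants. Closest in spirit are Tyurin and Richtárik (2024), who obtain nearly tight stochastic bounds on every graph when the local functions are either identical or unrelated. Our classes describe the structured cases between these extremes.

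Our proofs use several known ideas. Aggregation at a central node along a tree appears in Scaman et al. and in Tyurin and Richtárik. The non-convex estimator follows nested variance reduction (Zhou et al., 2018). The accelerated method builds on anytime averaging (Cutkosky, 2019) and on the use of optimistic hints for delayed feedback (Flaspohler et al., 2021). The lower bound starts from Nesterov's chain with the dead zones of Woodworth and Srebro (2016), and from the chain of Carmon et al. (2020). It uses random rotations along a dependency graph as in Woodworth et al. (2018).

## 3 Setup

We minimize

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,
$$

where $f_i$ is differentiable and belongs to node $i$ of a connected graph $\mathcal G$ with $n\ge2$ nodes. We write $D$ for the diameter and $B(v,r)$ for the set of nodes within distance $r$ of $v$.

In one *round*, every node evaluates $f_i$ and $\nabla f_i$ at one point and then exchanges messages with its neighbors. Algorithms know the graph and the parameters below. They may use shared randomness, arbitrary computation and arbitrary messages. Our own algorithms are deterministic and send $O(1)$ vectors per edge and round.

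### 3.1 Standard Assumptions

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** The function $f$ is $\mu$-strongly convex for some $\mu\ge0$, and it has a minimizer with $\|x^\star\|\le R_0$.

Both assumptions concern only the average. The local functions may be non-convex.

Under Assumption 2, an *$\varepsilon$-solution* is a point with $f(x)-f^\star\le\varepsilon$. In the non-convex case we assume $f(0)-\inf f\le F_0$ instead and ask for $\|\nabla f(x)\|^2\le\varepsilon$.

### 3.2 Gradient Mixing

Let $U(x)\in\mathbb R^{d\times n}$ have columns $\nabla f_i(x)-\nabla f(x)$. For $x\neq y$, the Gram matrix of the increments is

$$
\Gamma(x,y)=\frac{(U(x)-U(y))^\top(U(x)-U(y))}{\|x-y\|^2}.
$$

A *heterogeneity class* is a compact convex set $\mathcal H$ of positive semidefinite matrices with $\Gamma\mathbf 1=0$, such that $0\preceq\Gamma'\preceq\Gamma\in\mathcal H$ implies $\Gamma'\in\mathcal H$. We require it to be *non-degenerate*:

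$$
\theta^2\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big)\in\mathcal H\qquad\text{for some }\theta\in(0,L].
$$

Thus the class tolerates tiny unstructured differences between nodes. The parameter $\theta$ appears in our bounds only inside a logarithm.

**Assumption 3 (Structured Heterogeneity).** $\Gamma(x,y)\in\mathcal H$ for all $x\ne y$.

Define the seminorm $N(a)=\max_{\Gamma\in\mathcal H}\sqrt{a^\top\Gamma a}$. If $\mathbf 1^\top a=1$, then $\sum_i a_if_i-f$ has an $N(a)$-Lipschitz gradient. The *mixing error* of a nonempty set $S$ of nodes is

$$
\zeta(S)=\min\big\{N(a):\ \mathbf 1^\top a=1,\ a_i=0\text{ for }i\notin S\big\}. \tag{GME}
$$

This is a convex program. For $\mathcal H=\{\Gamma:\Gamma\preceq\Gamma_0\}$ it is one column of the quadratic program of Dandi et al., without the sign constraints.

Put $\zeta_v(0)=L$ and $\zeta_v(r)=\min\{L,\zeta(B(v,r))\}$ for $r\ge1$. For $\nu\in\{1,2\}$ define

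$$
\Lambda_\nu(v)=\max_{0\le r<D}\,(r+1)\Big(\frac{\zeta_v(r)}{L}\Big)^{1/\nu},
\qquad \Lambda_\nu=\min_v\Lambda_\nu(v).
$$

We always have $1\le\Lambda_1\le\Lambda_2\le D$.

## 4 Complexity Result

Let $T^\star$ be the least number of rounds with the following property: in every dimension, some algorithm makes all nodes output an $\varepsilon$-solution with probability at least $2/3$ on every admissible problem.

**Theorem 1.** *Fix any connected graph and any non-degenerate heterogeneity class, and let Assumptions 1 and 3 hold.*

***Non-Convex:***
$$
T^\star=\tilde\Theta\Big(D+\Lambda_1\,\frac{LF_0}{\varepsilon}\Big).
$$

***Convex:*** *Under Assumption 2 with $\mu=0$,*
$$
T^\star=\tilde\Theta\Big(D+\Lambda_2\sqrt{\frac{LR_0^2}{\varepsilon}}\Big).
$$

***Strongly Convex:*** *Under Assumption 2 with $\varepsilon\le\mu R_0^2$,*
$$
T^\star=\tilde\Theta\Big(D+\Lambda_2\sqrt{\frac L\mu}\Big).
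$$

*In each case, the factor $K$ that multiplies $\Lambda_\nu$ is assumed to be at least $2$. The upper bounds hide powers of $\log K$ and, in the last case, a factor $1+\log(\mu R_0^2/\varepsilon)$. The lower bounds hide the factor $\log^3 n\cdot\log K\cdot\log(nKL/\theta)$. All other constants are absolute.*

The proof is in Appendix A.

### 4.1 Discussion

The number $K$ is the centralized complexity, so $\Lambda_\nu$ is the price of decentralization. Apart from the additive $D$ and the logarithms, the graph and the data matter only through the mixing errors of balls.

The dual form of (GME), proved in Lemma 1, makes these errors easy to compute:

$$
\zeta(S)=\max\big\{z:\ bb^\top\in\mathcal H\text{ for some }b\text{ with }b_i=z\text{ on }S\big\}. \tag{1}
$$

Let $0<\delta\le L$ in the following examples.

**Example 1 (Uniform similarity).** For the class $\Gamma_{ii}\le\delta^2$, we get $\zeta(S)=\delta\min\{1,(n-|S|)/|S|\}$. On a ring, the strongly convex rate is $n+\sqrt{L/\mu}+n\sqrt{\delta/\mu}$. This recovers the known dependence on the similarity.

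**Example 2 (Incoherent deviations).** For the class $\Gamma\preceq\delta^2I$, we get $\zeta(S)=\delta\sqrt{1/|S|-1/n}$. On a torus of fixed dimension $k$ with equal sides,

$$
\Lambda_1\asymp1+\frac\delta L\,D^{\max\{0,\,1-k/2\}},\qquad
\Lambda_2\asymp1+\sqrt{\frac\delta L}\,D^{\max\{0,\,1-k/4\}}.
$$

So the network costs only the additive $D$ from dimension two onward for non-convex problems, and from dimension four onward for convex ones.

**Example 3 (Relative heterogeneity).** Let $W$ average three consecutive nodes of a ring. The relative heterogeneity bound of Dandi et al., applied to increments, gives the class $\frac1n\operatorname{Tr}(W^\top\Gamma W)\le\delta^2$, $\Gamma_{ii}\le L^2$. An arc with $3\le|S|\le n/2$ has $\zeta(S)\asymp\min\{L,\delta\sqrt{n/|S|}\}$. Hence $\Lambda_1\asymp1+n\delta/L$ and $\Lambda_2\asymp1+n\sqrt{\delta/L}$, although individual nodes may deviate by as much as $L$.

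**Example 4 (Label skew).** Consider a ring with three labels. Let the label proportions $\pi_i$ go around a circle of constant radius in equal steps, with mean $\bar\pi$. Take the class of all $\Gamma$ with

$$
\sqrt{a^\top\Gamma a}\le L\Big\|\sum_i a_i(\pi_i-\bar\pi)\Big\|_1+\theta\big\|a-\tfrac1n\mathbf 1\mathbf 1^\top a\big\|\qquad\text{for all }a.
$$

Nonnegative weights on a quarter of the ring leave an error $\Omega(L)$. Weights proportional to $(1,-2\cos\frac{2\pi}n,1)$ on three consecutive nodes cancel the first term and have norm $O(n^2)$. Thus $\Lambda_2=O(1)$ when $\theta\le L/n^4$. This is why (GME) allows signed weights.

## 5 Heterogeneity-Aware Mixing at All Scales

### 5.1 Motivation

A small ball answers quickly, but its estimate becomes inaccurate as the iterate moves. A large ball is accurate and slow. We therefore query small balls often and use large balls to correct them occasionally.

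Let $\nu=1$ in the non-convex case and $\nu=2$ otherwise. For $\ell\ge0$ put

$$
L_\ell=L2^{-\nu\ell},\qquad \rho_v(\ell)=\min\{r\ge1:\zeta(B(v,r))\le L_\ell\}\le D.
$$

Lemma 2 shows that $\rho_v(\ell)\le2^\ell\Lambda_\nu(v)$.

### 5.2 Proposed Algorithm

A node $v$ minimizing $\Lambda_\nu(v)$ performs $2^m$ steps. Let $M=m+1$ and $m_0=\min\{m,\lceil\log_2D\rceil\}$. For $\ell<m_0$, let $a_\ell$ solve (GME) on $B(v,\rho_v(\ell))$, and put $f^{(\ell)}=\sum_i a_{\ell,i}f_i$. For $\ell\ge m_0$ put $f^{(\ell)}=f$. Then

$$
f=\sum_{\ell=0}^m p_\ell,\qquad p_0=f^{(0)},\qquad p_\ell=f^{(\ell)}-f^{(\ell-1)},
$$

and $\nabla p_\ell$ is $5L_\ell$-Lipschitz.

For each $\ell$, divide the steps $1,\dots,2^m$ into consecutive *level-$\ell$ windows* of length $2^\ell$. Let $J_\ell(t)$ consist of the steps $s\le t$ in the level-$\ell$ window containing $t$.

> **Algorithm 1 (Multi-scale mixing).** For $t=1,\dots,2^m$:
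>
> 1. For each level-$\ell$ window starting at $t$, compute forecasts $\hat x_s^\ell$ for all its steps $s$, and fetch the gradients $\nabla p_\ell(\hat x_s^\ell)$.
> 2. Take the non-convex or the convex step below.
> 3. For each level-$\ell$ window ending at $t$, fetch $\nabla p_\ell(x_s)$ for all its steps $s$.

**Non-convex step.** Start from $x_1=0$. The forecast $\hat x_s^\ell$ is the first iterate of the window. Let $\hat g_t=\sum_\ell\nabla p_\ell(\hat x_t^\ell)$. If $\|\hat g_t\|\le\frac34\sqrt\varepsilon$, output $x_t$. Otherwise set $x_{t+1}=x_t-\gamma\hat g_t/\|\hat g_t\|$.

**Convex step.** Start from $x_0$. For $s\le t$, the current estimate of $s\nabla f(x_s)$ is

$$
\hat g_{s|t}=s\sum_{k:\,s\in J_k(t)}\nabla p_k(\hat x_s^k)+s\sum_{k:\,s\notin J_k(t)}\nabla p_k(x_s).
$$

With $\omega_t^\ell=2-2^{-\ell}(|J_\ell(t)|-1)$ and $A_t=t(t+1)/2$, set

$$
w_t=x_0-\eta\sum_{\ell=0}^m\omega_t^\ell\sum_{s\in J_\ell(t)}\hat g_{s|t},
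\qquad x_t=\frac1{A_t}\sum_{s=1}^t s\,w_s. \tag{2}
$$

The forecasts $\hat w_t^k,\hat x_t^k$ on a level-$k$ window $I$ are obtained from (2) by replacing every $\hat g_{s|t}$ with $s\in I$ by zero. Because windows are nested, the remaining terms are known when $I$ starts. The method is therefore explicit.

### 5.3 Justifying the Design Choices

The analysis uses the smoothness of the $p_\ell$ only through

$$
\|\nabla p_\ell(\hat x_t^\ell)-\nabla p_\ell(x_t)\|\le\beta2^{-\nu\ell}\|\hat x_t^\ell-x_t\|,\qquad\beta=10L. \tag{3}
$$

**Effect of stale corrections.** With normalized steps, every level contributes at most the same error.

**Proposition 1.** *Let (3) hold with $\nu=1$, and let $\gamma=\sqrt\varepsilon/(4\beta M)$. If $2^m>16\beta MF_0/\varepsilon$, then Algorithm 1 outputs an $\varepsilon$-solution.*

**Acceleration at all scales.** Applying a two-level method recursively would lose a constant factor at each level. The decreasing weights $\omega_t^\ell$ avoid this loss. They create a negative term in every window, which absorbs the forecast errors.

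**Proposition 2.** *Let $f$ be convex, let (3) hold with $\nu=2$, and let $\eta=1/(160\beta M^3)$. Then*

$$
f(x_{2^m})-f^\star\le\frac{320\,\beta M^3\|x_0-x^\star\|^2}{4^m}.
$$

**Learning the weights.** Condition (3) can be tested during training. A violation supplies a Gram matrix that rules out the current weights.

**Theorem 2.** *Suppose that $\mathcal H$ is unknown, and that only $\theta$ and a number $Z\ge L$ with $\Gamma\preceq Z^2I$ on $\mathcal H$ are given. The upper bounds of Theorem 1 remain valid with an additional $\tilde O(n^4)$ rounds. This term hides only logarithms of $n$, $K$ and $Z/\theta$.*

## 6 Conclusion and Future Work

The gradient mixing error, measured on increments and at all radii, determines the round complexity of smooth decentralized optimization up to logarithms. Choosing weights from Gram matrices is enough to attain it.

Our results do not cover stochastic gradients, where large signed weights amplify noise, or bounds on the gradients themselves in place of their increments. The convex lower bound uses non-convex local functions, and convexity of every $f_i$ may permit better rates. Degenerate classes and the exact logarithmic factors are also left open.

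## A Proofs of Main Results

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A.1 Preliminaries

For a matrix $U$ with $n$ columns and $U\mathbf 1=0$, let

$$
\|U\|_{\mathcal H}=\inf\{z>0:U^\top U\in z^2\mathcal H\}.
$$

This is a norm, because $U\mapsto U^\top U$ is convex in the semidefinite order and $\mathcal H$ is convex and downward closed. The definition of a heterogeneity class also gives

$$
\|AU\|_{\mathcal H}\le\|A\|\,\|U\|_{\mathcal H},\qquad
\|U\|_{\mathcal H}\le\frac{\|U\|_F}\theta,\qquad
\Big\|\sum_jU_j\Big\|_{\mathcal H}^2\le\sum_j\|U_j\|_{\mathcal H}^2, \tag{4}
$$

where the last inequality requires the $U_j$ to have orthogonal column spaces. Assumption 3 says that $x\mapsto U(x)$ is $1$-Lipschitz in this norm.

**Lemma 1.** *Identity (1) holds.*

*Proof.* The set $\mathcal B=\{b:bb^\top\in\mathcal H\}$ is compact, convex and symmetric. Its support function is $N$. Indeed, $a^\top b\le N(a)$ on $\mathcal B$, and for $\Gamma\in\mathcal H$ with $a^\top\Gamma a>0$ the vector $b=\Gamma a/\sqrt{a^\top\Gamma a}$ satisfies $bb^\top\preceq\Gamma$.

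If $b\in\mathcal B$ equals $z$ on $S$, then $N(a)\ge a^\top b=z$ for every feasible $a$. Conversely, the functional $a\mapsto\zeta(S)\mathbf 1^\top a$ is dominated by $N$ on vectors supported in $S$. The Hahn–Banach theorem extends it to an element of $\mathcal B$. ∎

**Lemma 2.** $\frac12\Lambda_\nu(v)\le\max_{\ell\ge0}2^{-\ell}\rho_v(\ell)\le\Lambda_\nu(v)$.

*Proof.* For $r=\rho_v(\ell)-1$ we have $\zeta_v(r)\ge L_\ell$, which gives the second inequality. For the first, let $r\ge1$ and $\zeta_v(r)>0$, and take the least $\ell$ with $L_\ell<\zeta_v(r)$. Then $\rho_v(\ell)\ge r+1$ and $2^{-\ell}\ge\frac12(\zeta_v(r)/L)^{1/\nu}$. The case $r=0$ follows from $\rho_v(0)\ge1$. ∎

**Lemma 3.** *There is $q'=O(\log^2n)$ such that every level $\ell$ has $q'$ families of node sets, called clusters, with the following properties. Families may be empty.*

1. *The clusters of a family are disjoint and do not cover all nodes. Each cluster $S$ has $\zeta(S)>L_\ell$.*
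2. *If $r\ge1$ and $B(v,r)$ lies in no cluster of any of these families, then $\rho_v(\ell)\le Cr\log n$.*

*Proof.* Linial and Saks (1993) show that any $n$-vertex graph can be colored with $O(\log n)$ colors so that each connected component of each color class has diameter $O(\log n)$. For every power of two $r'<2D$, apply this to the graph joining nodes at distance at most $2r'$. Replace each component by its $r'$-neighborhood in $\mathcal G$. The sets of one color are disjoint and have diameter at most $Cr'\log n$, and every ball of radius $r'$ lies in one of the sets.

Each radius and color gives a family. Discard the sets with $\zeta(S)\le L_\ell$. The full node set has mixing error zero, so each remaining family can be split into two that do not cover all nodes.

Property 2 is trivial for $r>D$. Otherwise choose $r'\in[r,2r)$. The set containing $B(v,r')$ must have been discarded, and it lies in $B(v,Cr\log n)$. ∎

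### A.2 Proof of Proposition 1

We have $\|\hat x_t^\ell-x_t\|\le2^\ell\gamma$. By (3), $\|\hat g_t-\nabla f(x_t)\|\le M\beta\gamma=\sqrt\varepsilon/4$. So any output is an $\varepsilon$-solution. A step that does not stop decreases $f$ by at least

$$
\gamma\Big(\|\hat g_t\|-\frac{\sqrt\varepsilon}4\Big)-\frac{L\gamma^2}2\ge\frac{\gamma\sqrt\varepsilon}4=\frac\varepsilon{16\beta M}.
$$

This cannot happen $2^m$ times. ∎

### A.3 Proof of Proposition 2

For a sequence of vectors write $|u|=(\sum_t\|u_t\|^2)^{1/2}$, and write $j\wedge k=\min\{j,k\}$. Taking partial sums inside level-$j$ windows increases $|\cdot|$ by a factor of at most $2^j$. Define

$$
g_t=t\nabla f(x_t),\qquad e_t^k=t\big(\nabla p_k(\hat x_t^k)-\nabla p_k(x_t)\big),\qquad S_t^j=\sum_{s\in J_j(t)}g_s.
$$

The sums used by the algorithm are

$$
\hat S_t^j:=\sum_{s\in J_j(t)}\hat g_{s|t}=S_t^j+\sum_{k=0}^m\ \sum_{s\in J_{j\wedge k}(t)}e_s^k. \tag{5}
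$$

With $I$ ranging over the level-$j$ windows, put

$$
Q^2=\sum_{j=0}^m\sum_I\Big(2^{-j}\sum_{t\in I}\|S_t^j\|^2+\|S^j_{\max I}\|^2\Big),
\qquad E=\max_k2^{k/2}|e^k|.
$$

**Forecast errors.** We have $|S^j|\le2^{j/2}Q$. Since $2^{j\wedge k}2^{-k/2}\le2^{j/2}$, identity (5) gives $|\hat S^j|\le2^{j/2}(Q+ME)$. By the definition of the forecasts,

$$
w_t-\hat w_t^k=-\eta\sum_\ell\omega_t^\ell\hat S_t^{\ell\wedge k},
\qquad\text{so}\qquad|w-\hat w^k|\le2\eta M2^{k/2}(Q+ME).
$$

Using (3), (2) and $ts/A_t\le2$ for $s\le t$, we get

$$
\|e_t^k\|\le2\beta4^{-k}\sum_{s\in J_k(t)}\|w_s-\hat w_s^k\|.
$$

Hence $|e^k|\le2\beta2^{-k}|w-\hat w^k|$, and so $E\le4\eta\beta M(Q+ME)$. As $4\eta\beta M^2\le\frac12$,

$$
E\le8\eta\beta MQ. \tag{6}
$$

**The negative terms.** In a level-$\ell$ window we have $\langle g_t,S_t^\ell\rangle\ge\frac12(\|S_t^\ell\|^2-\|S_{t-1}^\ell\|^2)$, where the sum before the first step is read as zero. The weight $\omega_t^\ell$ decreases by $2^{-\ell}$ per step and ends at $1+2^{-\ell}$. Summation by parts gives

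$$
\sum_\ell\sum_t\omega_t^\ell\langle g_t,S_t^\ell\rangle\ge\frac{Q^2}2. \tag{7}
$$

**The cross terms.** Fix $\ell,k$ and let $j=\ell\wedge k$. Then

$$
\sum_t\omega_t^\ell\Big\langle g_t,\sum_{s\in J_j(t)}e_s^k\Big\rangle=\sum_s\langle e_s^k,Y_s\rangle,
$$

where, with $s'$ denoting the last step of the level-$j$ window of $s$,

$$
Y_s=\sum_{t=s}^{s'}\omega_t^\ell g_t=\omega_{s'}^\ell S_{s'}^j-\omega_s^\ell S_{s-1}^j+2^{-\ell}\sum_{t=s}^{s'-1}S_t^j.
$$

The three sequences on the right have norms at most $2\cdot2^{j/2}Q$, $2\cdot2^{j/2}Q$ and $2^{j/2}Q$. Since $j\le k$, this cross term is at most $5QE$ in absolute value. By (6), all $M^2$ cross terms together are at most $40\eta\beta M^3Q^2=Q^2/4$.

**Conclusion.** We have $\|\sum_tg_t\|\le Q$. Combining (2), (5), (7) and the last bound,

$$
\sum_t\langle g_t,w_t-x^\star\rangle\le\|x_0-x^\star\|Q-\frac\eta4Q^2\le\frac{\|x_0-x^\star\|^2}\eta.
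$$

Since $t(w_t-x_t)=A_{t-1}(x_t-x_{t-1})$, convexity gives

$$
\langle g_t,w_t-x^\star\rangle\ge A_t(f(x_t)-f^\star)-A_{t-1}(f(x_{t-1})-f^\star).
$$

Summing over $t$ and using $A_{2^m}\ge4^m/2$ proves the claim. ∎

### A.4 Upper Bounds of Theorem 1

Node $v$ can obtain a fixed weighted sum of the gradients in $B(v,r)$ at $b$ points in $O(r+b)$ rounds. It pipelines the points down a shortest-path tree and the partial sums back up.

A window of level $\ell<m_0$ therefore costs $O(2^\ell\Lambda_\nu)$ rounds, by Lemma 2. All windows of level $m_0$ together cost $O(D+2^m)$, and $p_\ell=0$ for $\ell>m_0$. One run, including a broadcast of its output, takes $O(D+M2^m\Lambda_\nu)$ rounds.

By Propositions 1 and 2, it suffices to take $2^m=O(K\log K)$ in the non-convex case and $2^m=O(K\log^{3/2}K)$ in the convex case. In the strongly convex case, choose the least $m$ with $320\beta M^3/4^m\le\mu/4$. Each run then halves the squared distance to $x^\star$, so $1+\lceil\log_2(\mu R_0^2/\varepsilon)\rceil$ successive runs suffice. ∎

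### A.5 Lower Bounds of Theorem 1

The average function will be a chain whose directions must be discovered in order. A cluster with large mixing error sees a *decoy* chain instead. The decoy starts at a tiny angle from the true chain, and the angle doubles at every link until the two are orthogonal. The modifications that sustain different decoys have disjoint supports, so each can use the whole heterogeneity budget.

Dividing the functions by $L$, we assume $L=1$. The substitution $f_i\mapsto s^2f_i(\cdot/s)$ preserves smoothness, strong convexity and Assumption 3, so we may choose the length scale last. We fix a small absolute constant $\lambda>0$, and then a small $c_1$ and a large $C_1$ depending only on $\lambda$. The constants $C$ do not depend on these three.

#### Step 1: The diameter

Take nodes $v,i$ at distance $D$. Give every node the function $\frac12\|x\|^2$, and add $\pm nsx_1$ at node $i$, with $s=R_0$ or $s=\sqrt{2F_0}$. Both problems are admissible, with $\Gamma=0$. As $K\ge2$, they have no common $\varepsilon$-solution. Node $v$ cannot distinguish them in fewer than $D$ rounds. Hence $T^\star\ge D$.

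#### Step 2: Layout of the chain

Let $R=C_1n^2K^3/\theta$, and let $q$ be the least integer with $\alpha_*:=2^{-q}\pi\le R^{-2}$. With $q'$ from Lemma 3, put

$$
G=\Big\lfloor\frac{c_1K}{qq'\log_2K}\Big\rfloor.
$$

If $G<2$, the claimed bound follows from $T^\star\ge D\ge\Lambda_\nu$. Otherwise define $m$ by $2^{m+1}\le G<2^{m+2}$. The links of the chain are arranged as follows.

- A *trap* consists of $q$ consecutive links and has one family of clusters. Its links have angles $\alpha_*,2\alpha_*,\dots,\pi/2$.
- A *level-$\ell$ stage* consists of $q'$ consecutive traps, one for each level-$\ell$ family of Lemma 3. Its links have length $2^\ell$.
- The chain consists of $G$ *groups*. Group $g$ contains, in increasing order, one stage of every level $\ell\le m$ such that $2^\ell$ divides $g$.

Number the links $j=1,\dots,\bar n$. Write $h_j$ and $\alpha_j$ for their lengths and angles, and set $h_0=1$. Then

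$$
h_j\le2h_{j-1},\qquad H:=\sum_{j=1}^{\bar n}h_j\le qq'G(m+1)\le c_1K.
$$

#### Step 3: The average function

We define $\Phi(z)=\sum_j\Phi_j(z_{j-1},z_j)$, where $z_0$ is a constant, together with a radial function $\psi$.

*Convex cases.* Fix a smooth convex $\varphi$ that vanishes on $(-\infty,1]$, has $\varphi(2)=1$, and has bounded derivatives of orders one to three. Put $z_0=3H$, $\mu_0=\lambda/(9H^2)$ and

$$
\Phi_j(a,b)=\lambda h_j\,\varphi\Big(\frac{a/\sqrt{h_{j-1}}-b/\sqrt{h_j}}{h_j}\Big),\qquad\psi(x)=\frac{\mu_0}2\|x\|^2.
$$

*Non-convex case.* Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let

$$
\Upsilon(a,b)=\Psi(-a)(2-\arctan b)-\Psi(a)(2+\arctan b).
$$

Put $z_0=1$ and

$$
\Phi_j(a,b)=\lambda h_j\Upsilon\Big(\frac a{h_{j-1}},\frac b{h_j}\Big),\qquad\psi(x)=\frac\lambda4\sqrt{1+\|x\|^2}.
$$

In both cases the derivatives of $\Phi_j$ of orders one to three are bounded by $C\lambda$, and

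$$
\|\nabla^2\Phi_j\|\le C\lambda h_j^{-\nu},\qquad\Phi_j=0\ \text{ on }[-\tfrac12,\tfrac12]^2. \tag{8}
$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

**Lemma 4.** *Let $z_1,\dots,z_{\bar n}$ be the coordinates of $x$ along orthonormal directions, and let $f(x)=\chi(\|x\|/R)\Phi(z)+\psi(x)$. Call $x$ bad if $\|x\|\ge R$ or $|z_{\bar n}|\le\frac12$. After rescaling, $f$ satisfies the requirements of Section 3.1, and no rescaled bad point is an $\varepsilon$-solution.*

*Proof.* We have $\|\nabla\Phi\|\le C\lambda H$ and $|\Phi(0)|\le C\lambda H$. So the terms of $\nabla^2f$ containing derivatives of $\chi$ have norm at most $C\lambda H/R$. Each coordinate occurs in at most two links, so $f$ is $1$-smooth for small $\lambda$.

*Convex cases.* Since $C\lambda H/R\le\mu_0/2$, the function $f$ is $\mu_0/2$-strongly convex. Moreover $\mu_0/2\ge K^{-2}\ge\mu$ for small $c_1$.

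The point $z_j=3H\sqrt{h_j}$ has $\Phi=0$ and squared norm $9H^3$. Thus $f^\star\le\lambda H/2$, and $f\ge\psi$ gives $\|x^\star\|\le3H^{3/2}$.

If $|z_{\bar n}|\le\frac12$, Jensen's inequality with weights $h_j/H$ gives $\Phi(z)\ge\lambda H\varphi(2)=\lambda H$. If $\|x\|\ge R$, then $\psi(x)\ge\lambda H$. So bad points have gap at least $\lambda H/2$. With $s=R_0/(3H^{3/2})$, the gap becomes at least $\lambda R_0^2/(18H^2)>R_0^2/K^2\ge\varepsilon$.

*Non-convex case.* Both partial derivatives of $\Upsilon$ are nonpositive. If $|z_{\bar n}|\le\frac12$, the first $j\ge1$ with $|z_j|<h_j$ therefore has $\partial_j\Phi\le-\lambda/2$. So bad points with $\|x\|\le R$ have $\|\nabla f\|\ge\lambda/4$.

We also have $|\Phi|\le4\lambda H$ and $|\langle\nabla\Phi(z),z\rangle|\le C\lambda H$. For $\|x\|\ge R$, the radial derivative of $f$ is thus at least $\lambda/(4\sqrt2)-C\lambda H/R\ge\lambda/8$.

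Finally, $f(0)-\inf f\le8\lambda H$. With $s=16\sqrt\varepsilon/\lambda$, bad points have gradient norm at least $2\sqrt\varepsilon$, and the initial gap is at most $2048H\varepsilon/\lambda\le F_0$. ∎

#### Step 4: The local functions

Give link $j$ a block $E_j$ with an orthonormal basis consisting of a true direction $\mathbf e_j$ and one vector $\mathbf k_{j,S}$ for each cluster $S$ of its trap. Let $\mathbb R^{d_0}$ be the orthogonal sum of the blocks. For $y\in\mathbb R^{d_0}$ define

$$
\mathbf e_j^S=\cos\alpha_j\,\mathbf e_j+\sin\alpha_j\,\mathbf k_{j,S},\qquad z_j=\langle\mathbf e_j,y\rangle,\qquad z_j^S=\langle\mathbf e_j^S,y\rangle.
$$

For each link $j$ and each cluster $S$ of its trap, we define a function $\phi_{j,S}$ and a vector $b^{j,S}\perp\mathbf 1$ that equals $1$ on $S$.

*First link of a trap.* Choose a node $i_0$ outside all clusters of the trap. Let $b^{j,S}$ equal $1$ on $S$, $-|S|$ at $i_0$, and $0$ elsewhere. Set

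$$
\phi_{j,S}(y)=\Phi_j(z_{j-1},z_j^S)-\Phi_j(z_{j-1},z_j).
$$

*Other links.* Since $\zeta(S)>h_j^{-\nu}$, Lemma 1 provides $b^{j,S}$ with $\|(b^{j,S})^\top\|_{\mathcal H}\le h_j^\nu$. Let $p$ be the component of $y$ in $E_{j-1}\oplus E_j$. Put $\Pi_S=\operatorname{span}(\mathbf e_{j-1}^S,\mathbf e_j^S)$ and $\alpha=\alpha_{j-1}\le\pi/4$, and set

$$
\phi_{j,S}(y)=\chi\Big(\frac{10\operatorname{dist}(p,\Pi_S)}{\alpha\|p\|}\Big)\Delta_S(p),\qquad
\Delta_S(p)=\Phi_j(z_{j-1}^S,z_j^S)-\Phi_j(z_{j-1},z_j).
$$

By (8), $\Delta_S$ vanishes for $\|p\|\le\frac12$. So $\phi_{j,S}$, extended by zero at $p=0$, is smooth.

**Lemma 5.** *If $j$ is not the first link of a trap, the functions $\phi_{j,S}$ for different $S$ have disjoint supports. They satisfy $\|\nabla\phi_{j,S}\|\le C\lambda$ and $\|\nabla^2\phi_{j,S}\|\le C\lambda h_j^{-\nu}$.*

*Proof.* On the support, $\operatorname{dist}(p,\Pi_S)\le\alpha\|p\|/5$. The principal angles between $\Pi_S$ and $\Pi_{S'}$ have cosines $\cos^2\alpha$ and $\cos^22\alpha$, so both angles are at least $\alpha$. A unit vector within $\alpha/5$ of both planes would give $(1-\alpha/5)\sin\alpha\le2\alpha/5$. This is false for $0<\alpha\le\pi/4$.

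Let $A_S$ and $A$ map $p$ to $(z_{j-1}^S,z_j^S)$ and $(z_{j-1},z_j)$, respectively. The map $A_S-A$ has norm at most $2\alpha$, and its restriction to $\Pi_S$ has norm $1-\cos2\alpha\le2\alpha^2$. Hence $\|(A_S-A)p\|\le3\alpha^2\|p\|$ on the support. With $\beta_j=\sup\|\nabla^2\Phi_j\|$ and $\nabla\Phi_j(0)=0$, we obtain there

$$
|\Delta_S|\le3\beta_j\alpha^2\|p\|^2,\qquad\|\nabla\Delta_S\|\le5\beta_j\alpha\|p\|,\qquad\|\nabla^2\Delta_S\|\le2\beta_j.
$$

The cutoff factor varies only where $\operatorname{dist}(p,\Pi_S)\asymp\alpha\|p\|$. Its first and second derivatives are therefore bounded by $C/(\alpha\|p\|)$ and $C/(\alpha\|p\|)^2$. The product rule and (8) give the Hessian bound.

The gradient bound follows in the same way from $|\Delta_S|\le C\lambda\alpha^2\|p\|$ and $\|\nabla\Delta_S\|\le C\lambda$. ∎

For a matrix $O\in\mathbb R^{d\times d_0}$ with orthonormal columns, define

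$$
\tilde f_i(y)=\Phi(z)+\sum_{j,S}b_i^{j,S}\phi_{j,S}(y),\qquad
f_i(x)=\chi(\|x\|/R)\,\tilde f_i(O^\top x)+\psi(x).
$$

Since each $b^{j,S}$ is orthogonal to $\mathbf 1$, the average of the $f_i$ is the function of Lemma 4.

**Lemma 6.** *The functions $f_i$ satisfy Assumption 3.*

*Proof.* We bound the derivative of $U(x)$ in a unit direction, in the norm $\|\cdot\|_{\mathcal H}$. It vanishes for $\|x\|\ge2R$. For $\|x\|\le2R$ it has three parts.

*Links that are not first in their trap.* By Lemma 5, at most one cluster contributes to link $j$. Its contribution has norm at most $C\lambda h_j^{-\nu}h_j^\nu=C\lambda$ times the length of the direction's component in $E_{j-1}\oplus E_j$. Links of equal parity act on orthogonal subspaces. By (4), the total is at most $C\lambda\le\frac13$.

*First links.* The bound on the derivatives of $\Phi_j$ and $\|\mathbf e_j^S-\mathbf e_j\|\le\alpha_*$ give $\|\nabla^2\phi_{j,S}\|\le C\alpha_*R\le C/R$. There are at most $nK$ such terms, each with $\|(b^{j,S})^\top\|_{\mathcal H}\le2n/\theta$. The total is at most $Cn^2K/(\theta R)\le\frac13$.

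*Derivatives of the radial cutoff.* The matrix $\sum_{j,S}\nabla\phi_{j,S}\,(b^{j,S})^\top$ has norm at most $P:=Cn^2K^3/\theta$ everywhere. All $\phi_{j,S}$ vanish at $0$, so the row vector $\sum_{j,S}\phi_{j,S}(y)(b^{j,S})^\top$ has norm at most $P\|y\|$. The terms containing derivatives of $\chi(\|x\|/R)$ therefore contribute at most $CP/R\le\frac13$. ∎

#### Step 5: What the nodes can learn

Consider an algorithm with $T$ rounds. A *call* is a pair $\xi=(i,t)$ with $1\le t\le T+1$, where the output of node $i$ counts as its query at time $T+1$. Write $(i',t')\prec(i,t)$ if $t-t'\ge\max\{1,\operatorname{dist}(i,i')\}$. This relation is transitive. The query at $\xi$ is a function of the random seed and of the answers at the calls preceding $\xi$.

Number the traps $1,\dots,\bar k$. Let $\mathcal U_0$ be the set of all calls. For $k\ge1$, let $X_k(\xi)$ be the set of nodes of the calls in $\mathcal U_{k-1}$ that precede $\xi$, and put

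$$
\mathcal U_k=\{\xi:\ X_k(\xi)\text{ is nonempty and lies in no cluster of trap }k\}.
$$

These sets do not depend on the algorithm or on $O$. Each is closed under passing to later calls in the order $\prec$, and $\mathcal U_k\subseteq\mathcal U_{k-1}$.

**Lemma 7.** *If $\mathcal U_{\bar k}$ is empty and $d$ is large enough, then for some $O$ all outputs are bad with probability at least $\frac12$.*

*Proof.* For a node set $X$, let $V(k,X)\subseteq\mathbb R^{d_0}$ be spanned by the blocks of all traps before $k$, together with

- nothing more, if $X$ is empty;
- the directions $\mathbf e_j^S$ of trap $k$, if $X$ is a nonempty subset of its cluster $S$;
- all blocks of trap $k$, otherwise.

Every call $\xi=(i,t)$ lies in $\mathcal U_{k-1}\setminus\mathcal U_k$ for a unique $k$. Put

$$
V_\xi=V(k,X_k(\xi)),\qquad V_\xi^+=V(k,X_k(\xi)\cup\{i\}).
$$

If $\xi'\prec\xi$, then $V_{\xi'}^+\subseteq V_\xi$. Indeed, either $\xi'$ has a smaller index $k$, or both its node and $X_k(\xi')$ are included in $X_k(\xi)$.

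Let $\tau=\alpha_*/20$. We claim that on the open set $\{y:\operatorname{dist}(y,V_\xi)<\tau\}$, the function $\tilde f_i$ agrees with a fixed smooth function $\tilde f_\xi$ that depends only on the projection of $y$ onto $V_\xi^+$.

Since $\xi\notin\mathcal U_k$, the space $V_\xi$ is of the first or second kind. It is orthogonal to the last true direction of trap $k$, because the last angle is $\pi/2$. It is also orthogonal to all later blocks. By (8), all terms of later traps vanish on this open set. This proves the claim if $V_\xi^+$ is of the third kind.

Otherwise $X_k(\xi)\cup\{i\}$ lies in a cluster $S$. At node $i$, the first link of trap $k$ contributes exactly $\Phi_j(z_{j-1},z_j^S)$. For any other link of this trap we have $\operatorname{dist}(p,\Pi_S)<\tau$. If $\|p\|\le\frac12$, the true link and all its decoys vanish. If $\|p\|>\frac12$, the cutoff of $S$ equals $1$ and all other cutoffs vanish. Since $b_i^{j,S}=1$, the link contributes $\Phi_j(z_{j-1}^S,z_j^S)$ in both cases. This proves the claim.

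Now draw $O$ uniformly at random. Consider the *ideal run*, in which call $\xi$ is answered using $\tilde f_\xi$ in place of $\tilde f_i$. By induction over time, its query $x_\xi$ depends only on the seed and on the restriction of $O$ to $V_\xi$. Given these, the restriction of $O$ to $V_\xi^\perp$ is a uniformly random isometry into $(OV_\xi)^\perp$. Markov's inequality gives

$$
\Pr\big[\|x_\xi\|\le2R,\ \operatorname{dist}(O^\top x_\xi,V_\xi)\ge\tau\big]\le\frac{4R^2d_0}{\tau^2(d-d_0)}.
$$

For large $d$, with probability at least $\frac12$ none of these $n(T+1)$ events occurs. In that case the true and ideal runs coincide, by the claim and because both oracles answer with $\psi$ outside the ball of radius $2R$. Every $V_\xi$ is orthogonal to $\mathbf e_{\bar n}$, so all outputs are bad. Averaging over $O$ completes the proof. ∎

#### Step 6: Counting rounds

Let $T=T^\star$. By Lemmas 4, 6 and 7, there is a call $(v_{\bar k},t_{\bar k})\in\mathcal U_{\bar k}$. Going backward, let $(v_{k-1},t_{k-1})$ be an earliest call in $\mathcal U_{k-1}$ that precedes $(v_k,t_k)$. Call $r_k=t_k-t_{k-1}\ge1$ the *duration* of trap $k$. Then

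$$
\sum_kr_k\le T,\qquad\operatorname{dist}(v_{k-1},v_k)\le r_k,\qquad X_k(v_k,t_k)\subseteq B(v_k,r_k).
$$

In particular, $B(v_k,r_k)$ lies in no cluster of trap $k$.

We claim that there is a group $g\le G-2^m+1$ such that, for every $\ell\le m$, the $2^\ell$ groups starting at $g$ have total duration $\tau_\ell\le2^{\ell+1}T/G$. This is the covering argument behind the maximal inequality. If the claim failed, then starting from group $1$ we could repeatedly choose a violating interval and move past its end. The chosen intervals would be disjoint and would cover more than $G/2$ groups. Their total duration would exceed $T$.

Let $k_0$ be the first trap of group $g$, and let $v=v_{k_0-1}$. For every trap $k$ in the $2^\ell$ groups starting at $g$, we have $B(v_k,r_k)\subseteq B(v,2\tau_\ell)$. These groups contain a complete level-$\ell$ stage. So $B(v,2\tau_\ell)$ lies in no level-$\ell$ cluster, and Lemma 3 gives

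$$
2^{-\ell}\rho_v(\ell)\le\frac{CT\log n}G\qquad(\ell\le m).
$$

For $\ell>m$ we have $2^{-\ell}\rho_v(\ell)\le2D/G\le2T/G$, by Step 1. Lemma 2 now yields $\Lambda_\nu\le CT\log n/G$. Substituting the values of $G$, $q$ and $q'$, and undoing the normalization $L=1$,

$$
T^\star=\Omega\Big(\frac{\Lambda_\nu K}{\log^3n\cdot\log K\cdot\log(nKL/\theta)}\Big).
$$

Together with Step 1, this completes the proof of Theorem 1. ∎

### A.6 Proof of Theorem 2

For every node $v$, level $\ell<m_0$ and power of two $r<2D$, maintain a convex set of candidate weights. It consists of the vectors $a$ supported in $B(v,r)$ such that

$$
\mathbf 1^\top a=1,\qquad\|a\|\le2+L/\theta,\qquad a^\top\Gamma a\le4L_\ell^2\ \text{ for all recorded }\Gamma.
$$

Initially no matrix is recorded. Call the set *alive* if it contains a ball of radius $L_\ell/Z$ in the affine space given by the support and sum constraints.

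Every recorded matrix will belong to $\mathcal H$. If $r\ge\rho_v(\ell)$, a solution $a^\star$ of (GME) on $B(v,r)$ has $N(a^\star)\le L_\ell$, and non-degeneracy gives $\|a^\star\|\le1+L/\theta$. Since $N(a)\le Z\|a\|$, the ball of radius $L_\ell/Z$ around $a^\star$ is never removed. Such a set therefore stays alive.

For each $v$ and $\ell$, let $r_\ell$ be the smallest radius whose set is alive. Choose $v$ to minimize $\max_{\ell<m_0}2^{-\ell}r_\ell$, and let $a_\ell$ be the centroid of the corresponding set. By Lemma 2, $r_\ell\le2^{\ell+1}\Lambda_\nu$.

Run Algorithm 1 in *epochs* of $2^{m_0}$ steps. Check (3) at the end of each epoch and before any output. The proofs of Propositions 1 and 2 allow the decomposition $f=\sum_\ell p_\ell$ to change between epochs, since $p_\ell=0$ for $\ell>m_0$. So the epochs that pass the check have the guarantees and the cost found in Section A.4.

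Suppose (3) fails at level $\ell$ for a pair of points. Collect the $n$ gradient differences at $v$ and record their Gram matrix. Then choose the center and the weights again, and repeat the epoch.

One of the weight vectors defining $p_\ell$ violates its new constraint. Otherwise the ratio in (3) would be at most $2L_\ell+2L_{\ell-1}\le10L_\ell$, or at most $3L$ when $\ell=0$. Hence some alive set loses its centroid. By Grünbaum (1960), a convex subset of a convex body that omits the centroid has at most a fraction $1-1/e$ of its volume.

Comparing the inner and outer radii, each set can lose its centroid $O(n\log(2ZD/\theta))$ times while alive. There are $\tilde O(n)$ sets, so there are $\tilde O(n^2)$ failures in total.

A failed epoch costs $\tilde O(D\Lambda_\nu)\le\tilde O(n^2)$ rounds. Collecting the gradients, distributing the new weights and moving the $O(M)$ vectors of the algorithm's state to the new center cost $\tilde O(n)$ more. The total additional cost is $\tilde O(n^4)$. ∎
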